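# A Universal Constant for the LU Factorization of Random Matrices with Concentrated Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix is *strongly non-singular* if none of its leading principal minors vanishes. We study the probability of this event for real random matrices whose entries are nearly deterministic. We show that there is an absolute constant $\lambda$ such that, as $p\to1$, every matrix with independent entries whose atoms have mass at most $p$ is strongly non-singular with probability at least $\exp(-(\lambda+o(1))/(1-p))$. In the limit of large dimension, this bound is attained by every iid matrix whose entries have largest atom exactly $p$, whatever values they take. We characterize $\lambda$ through perfect matchings in a growing random bipartite graph and prove that $\pi^2/3<\lambda<\infty$. We do not determine its numerical value.

## 1. Introduction

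Gaussian elimination without row or column exchanges produces only non-zero pivots exactly when every leading principal minor $\Delta_k(A)$ is non-zero. Such a matrix is called *strongly non-singular*, and it has a unique LU factorization. For a real random variable $\xi$, let $|\xi|_\infty=\max_a\mathbb P[\xi=a]$, and let $M_n(\xi)$ be an $n\times n$ matrix of independent copies of $\xi$. Let $M_n(p)$ denote any $n\times n$ matrix with independent real entries $\xi_{ij}$ satisfying $|\xi_{ij}|_\infty\le p$.

Orellana Mateo, Urschel, and West [20] proved that, for non-constant and finitely supported $\xi$, the matrix $M_n(\xi)$ is strongly non-singular with probability at least an implicit constant depending on $\xi$. They also showed that, as $p\to0$, the worst case over discrete $M_n(p)$ is $1-\frac53p+o(p)$. Their extremal entries are uniform on zero and a geometric progression, so at that end the arithmetic of the support matters.

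In this paper, we ask what happens as $p\to1$. Which nearly deterministic matrices are the least likely to have an LU factorization, and does arithmetic still matter? The question joins two lines of research.

### 1.1. Singularity of discrete random matrices

Komlós [16] showed that a random binary matrix is rarely singular, and Kahn, Komlós, and Szemerédi [14] gave the first exponential bound. Extensions and sharp estimates appear in [6, 22, 13] and in the recent work of Hu, Song, and Wu [11]. Exponential bounds under a fixed bound on the atoms alone are given in [12, 21]. Bernoulli($\varepsilon$) matrices with $\varepsilon n$ at least of order $\log n$ are treated in [3, 17].

These results concern one minor, in a range where it rarely vanishes. Our constant comes from dimensions $n=O(1/(1-p))$, where an iid matrix is singular with overwhelming probability.

### 1.2. Rank of sparse random matrices

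The rank of a matrix is at most the matching number of its pattern of non-zero entries. For Bernoulli($T/n$) matrices, the two typically differ by $o(n)$ [7]. Glasgow, Kwan, Sah, and Sawhney [9] showed that the difference is bounded in probability when $T\ne e$. We need a comparison of a different kind: all the leading minors must be exactly non-zero, on an event that is itself exponentially unlikely.

### 1.3. Our Contributions

Our main result finds the worst case to leading order in the exponent, and shows that every iid matrix attains it.

**Theorem 1.1.** *There is an absolute constant $\lambda$, with $\pi^2/3<\lambda<\infty$, such that the following hold as $p\to1$.*

*(i) For every $n$ and every $M_n(p)$,*
$$\mathbb P[M_n(p)\text{ is strongly non-singular}]\ge\exp\Big(-\frac{\lambda+o(1)}{1-p}\Big).$$

*(ii) For every real random variable $\xi$ with $|\xi|_\infty=p$,*
$$\lim_{n\to\infty}\mathbb P[M_n(\xi)\text{ is strongly non-singular}]=\exp\Big(-\frac{\lambda+o(1)}{1-p}\Big).$$

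*The $o(1)$ terms are bounded by a function of $p$ alone.*

Part (ii) fails without identical distribution. If each entry of the identity matrix is independently replaced by a Gaussian with probability $1-p$, the result is almost surely strongly non-singular.

The curves $N_n(p)=\mathbb P[M_n(\mathrm{Ber}(p))\text{ is strongly non-singular}]$ were computed in [20] for $n\le9$. They are not symmetric about $p=1/2$, but their limit has the same exponent at both ends.

**Corollary 1.2.** *As $p\to0$ or $p\to1$, we have $\lim_n N_n(p)=\exp\big(-\frac{\lambda+o(1)}{p(1-p)}\big)$.*

Second, we identify $\lambda$ and follow the probability through the dimensions in which it decays. Let $G(n,\varepsilon)=M_n(\mathrm{Ber}(\varepsilon))$, viewed as a bipartite graph between rows and columns. Write $\nu$ for the matching number and $G_{R,C}$ for the submatrix with rows $R$ and columns $C$, and set
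$$\operatorname{def}(G)=\max_{k\le n}\big(k-\nu(G_{[k],[k]})\big).$$
Thus $\operatorname{def}(G)=0$ means that every leading submatrix has a perfect matching.

**Theorem 1.3.** *Fix $T>0$ and let $n=\lfloor T/\varepsilon\rfloor$. The limit*
$$\lambda(T)=\lim_{\varepsilon\to0}-\varepsilon\log\mathbb P[\operatorname{def}(G(n,\varepsilon))=0]$$
*exists. As $\varepsilon\to0$, uniformly over the entry distributions,*
$$\mathbb P[M_n(1-\varepsilon)\text{ is strongly non-singular}]\ge\exp\Big(-\frac{\lambda(T)+o(1)}{\varepsilon}\Big),$$
*with equality for $M_n(\xi)$ whenever $|\xi|_\infty=1-\varepsilon$. The function $\lambda(T)$ is non-decreasing, and $0\le\lambda-\lambda(T)=O(e^{-cT})$ for an absolute $c>0$.*

So numerical cancellation has no effect on the leading exponent. Avoiding zero rows and columns alone would give the constant $\pi^2/3$, so those obstructions do not account for all of it. Our proof gives no rate for the $o(1)$ terms, and it leaves the following question.

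**Open Problem 1.4.** *Determine the value of $\lambda$.*

### 1.4. Remainder of paper

Section 2 bounds the probability of a zero pivot and treats very small and very large dimensions. Section 3 compares ranks with matching numbers and finds the exponential rate for *nearly* perfect matchings. Section 4 turns nearly perfect matchings into non-zero minors at negligible cost, and proves Theorems 1.1 and 1.3. Section 5 supplies the inequality $\lambda>\pi^2/3$.

We write $\mathcal S_k$ for the event that $\Delta_1,\dots,\Delta_k$ are all non-zero, and $\circ$ for the entrywise product. We always assume $0<\varepsilon\le1/2$.

## 2. The Probability of a Zero Pivot

### 2.1. Anti-concentration

We use Odlyzko's bound [19]: if $x$ has independent coordinates with $|x_i|_\infty\le1-\varepsilon$, then
$$\mathbb P[x\in V]\le(1-\varepsilon)^{\operatorname{codim}V}\qquad\text{for every affine subspace }V.\tag{2.1}$$
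The next lemma is a Bernoulli decomposition in the sense of [1].

**Lemma 2.1.** *If $|\xi|_\infty\le1-\varepsilon$, then $\xi$ is distributed as $a+wg$, where $g\sim\mathrm{Ber}(\varepsilon)$ is independent of $(a,w)$ and $w\ne0$.*

*Proof.* If $|\xi|_\infty\ge1/2$, let $a$ be a largest atom, and let $a+w$ have the law of $\xi$ given $\xi\ne a$. Otherwise let $a$ and $a+w$ be the $U$- and $(U+\frac12)$-quantiles of $\xi$, with $U$ uniform on $(0,\frac12)$. In either case we obtain a representation with a Bernoulli parameter in $[\varepsilon,\frac12]$. That Bernoulli law is a mixture of the laws of $g$ and $1-g$. ∎

For lower bounds on $\mathbb P[\mathcal S_n]$, we may therefore replace $M_n(1-\varepsilon)$ by $A+W\circ G(n,\varepsilon)$, where $A$ and $W$ are fixed and $W$ has no zero entry.

The following comparison uses the level-set method of Halász [10], as in [14]. Put $\gamma=e^{-100}$.

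**Lemma 2.2.** *There are absolute constants $\kappa\in(0,\frac14]$ and $K_0$ with the following property. Let the $g_j$ be iid $\mathrm{Ber}(\varepsilon)$, and let the $Y_j$ be iid differences of two independent $\mathrm{Poisson}(\kappa\varepsilon/2)$ variables. If a real vector $z$ has at least $K_0/\varepsilon$ non-zero entries, then*
$$\sup_a\mathbb P\Big[\sum z_jg_j=a\Big]\le\gamma\,\mathbb P\Big[\sum z_jY_j=0\Big].$$
*Moreover, $|Y_j|_\infty\le1-\kappa\varepsilon/2$.*

*Proof.* Let $s$ be the number of non-zero $z_j$, and identify the group they generate with $\mathbb Z^D$. On the torus $\mathbb R^D/\mathbb Z^D$, set
$$f(\theta)=\sum_j\big(1-\cos2\pi\langle z_j,\theta\rangle\big),\qquad\phi(t)=\int e^{-tf}.$$
Then $\int f=s$. By Fourier inversion, the supremum in the lemma is at most $\phi(\varepsilon/2)$, and the probability on the right is $\phi(\kappa\varepsilon)$.

Let $S_u=\{f\le u\}$ and fix a positive integer $L$. Since $\sqrt f$ is subadditive, the $L$-fold sumset of $S_u$ lies in $S_{L^2u}$. The latter has measure less than one when $L^2u<s$. Kneser's inequality $|X+X'|\ge\min\{1,|X|+|X'|\}$ for non-empty compact subsets of a torus [15] then gives $|S_u|\le|S_{L^2u}|/L$. Hence
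$$\phi(t)=\int_0^\infty te^{-tu}|S_u|\,du\le L^{-1}\phi(t/L^2)+e^{-ts/L^2}.$$
Take $t=\varepsilon/2$ and $\kappa=1/(4L^2)$. The function $\phi$ is decreasing, and Jensen's inequality gives $\phi(\kappa\varepsilon)\ge e^{-\kappa\varepsilon s}$. Therefore
$$\phi(\varepsilon/2)\le(L^{-1}+e^{-\kappa\varepsilon s})\,\phi(\kappa\varepsilon).$$
Choose $L$, and then $K_0$, large. The last claim follows from Fourier inversion and the inequality $e^{-x}\le1-x/2$ on $[0,1]$. ∎

### 2.2. Bordering a random matrix

A *random border* for a random square matrix $A$ consists of vectors $x=x(\omega)$, $y=y(\omega')$ and a scalar $\alpha=\alpha(\omega,\omega')$, where $\omega,\omega',A$ are independent. We set
$$\operatorname{haz}(A)=\mathbb P_{\omega,\omega'}\left[\det\begin{pmatrix}A&x\\y^T&\alpha\end{pmatrix}=0\right].$$
The coordinates of the border need not be independent, which will be essential in Section 4. The exchange step below adapts the swapping argument of [14]; see [6, 21] for versions with non-identical entries.

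**Proposition 2.3.** *There is an absolute constant $K\ge1$ such that the following holds with $c=1/(2K)$ and $s=\lceil K/\varepsilon\rceil$. Let $A=M_m(1-\varepsilon)$ with $\varepsilon m\ge8K$, and let $\eta\ge e^{-c\varepsilon m}$. Suppose that $\mathbb P[x\in V]\le\eta$ and $\mathbb P[y\in V]\le\eta$ for every subspace $V$ of dimension at most $s$. Then*
$$\mathbb P[A\text{ is non-singular and }\operatorname{haz}(A)>5\eta]\le e^{-4m}.$$

*Proof.* Take $K=\max\{K_0,200/\kappa\}$. Then $s\le m/4$ and $\eta^s\ge e^{-m}$. By Lemma 2.1, assume $A=A_0+W\circ G(m,\varepsilon)$ with $A_0,W$ fixed. Events involving $A^{-1}$ will include the requirement that $A$ is non-singular.

Let $A_i$ be the $i$th row, and define
$$\rho_i(u)=\sup_a\mathbb P[A_iu=a],\qquad\rho(u)=\max_i\rho_i(u).$$
Call $u$ *sparse* if it has fewer than $s$ non-zero entries. Lemma 2.2 gives $\rho(u)\le\gamma$ when $u$ is not sparse.

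*Sparse solutions.* Fix linearly independent vectors $x_1,\dots,x_s$, and suppose that every $A^{-1}x_i$ is sparse. Their supports have a union of size at least $s$. So, for some $j$, the first $j$ supports have a union $U$ with $s\le|U|<2s$. There is a set $R$ of $|U|$ rows with $A_{R,U}$ non-singular.

Given $j,U,R$, the rows in $R$ determine $A^{-1}x_1,\dots,A^{-1}x_j$. They therefore determine a linear combination $u$ with support exactly $U$, and the value that $Au$ must take. Each of the other rows, of which there are at least $m/2$, gives this value with probability at most $\gamma$. Thus all the $A^{-1}x_i$ are sparse with probability at most $m4^m\gamma^{m/2}\le e^{-40m}$.

If $\mathbb P_\omega[A^{-1}x\text{ is sparse}]\ge2\eta$, then $s$ independent copies of $x$ are linearly independent and have sparse solutions with probability at least $\eta^s\ge e^{-m}$. By Fubini's theorem, such matrices $A$ have probability at most $e^{-39m}$.

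*Exchanging equations.* Fix $\omega$. Let $(z,\beta)\in\mathbb R^m\times\mathbb R$ be random, let $t\le m$, and let $\mathcal U$ be a set of vectors such that
$$\mathbb P[z^Tu=\beta,\ z\notin V]\ge L\rho(u)\qquad\text{for all }u\in\mathcal U\text{ and }\dim V<t.$$
We claim that
$$\mathbb P[A^{-1}x\in\mathcal U]\le2^mL^{-t}.\tag{2.2}$$

Draw $t$ copies of $(z,\beta)$, independent of each other and of $A$. For $u\in\mathcal U$, with probability at least $(L\rho(u))^t$ they give $t$ linearly independent equations satisfied by $u$. If also $A^{-1}x=u$, then some set $R$ of $t$ equations of $Av=x$ can be replaced by the new ones so that $u$ is still the unique solution.

Let $E_{R,u}$ be the event that the modified system has unique solution $u$. It does not involve the rows in $R$, and these satisfy their own equations at $u$ with probability at most $\rho(u)^t$. Hence
$$\mathbb P[A^{-1}x=u]\,(L\rho(u))^t\le\sum_R\mathbb P[E_{R,u}]\,\rho(u)^t.$$
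Cancel $\rho(u)^t$ and sum over the finitely many possible $u$. For fixed $R$ the events $E_{R,u}$ are disjoint, so (2.2) follows.

*Non-sparse solutions.* Keep $\omega$ fixed, and let $\rho_0=e^{-\kappa\varepsilon m/4}$. We apply (2.2) twice.

First consider non-sparse $u$ with $\rho(u)=\rho_i(u)\ge\rho_0$. Take $z=(W_{ij}Y_j)_j$, $\beta=0$, and $t=\lceil m/2\rceil$. Lemma 2.2 gives $\mathbb P[z^Tu=0]\ge\rho(u)/\gamma$, while (2.1) gives $\mathbb P[z\in V]\le\rho_0$. So $L=\gamma^{-1}-1$ is admissible. Summing over $i$, the probability that $A^{-1}x$ is such a vector is at most $e^{-40m}$.

Next consider $u$ with $\rho(u)<\rho_0$ and $\mathbb P_{\omega'}[y^Tu=\alpha]\ge2\eta$. Take $(z,\beta)=(y,\alpha)$, $t=s$, and $L=\eta/\rho_0$. The resulting bound is $2^me^me^{-\kappa Km/4}\le e^{-40m}$.

Now apply Markov's inequality. Outside a set of $A$ of probability $2e^{-40m}/\eta\le2e^{-39m}$, the $\omega$ for which $A^{-1}x$ is non-sparse and $\mathbb P_{\omega'}[y^TA^{-1}x=\alpha]\ge2\eta$ have probability at most $\eta$. Outside both exceptional sets, $\operatorname{haz}(A)\le2\eta+\eta+2\eta$. ∎

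It is enough for one block of the matrix to be random.

**Corollary 2.4.** *Let $A$ be $k\times k$, and let $I\subset[k]$ have size $m$. Suppose that $A_{I,I}=M_m(1-\varepsilon)$ and that all other entries are fixed. Let $s=\lceil K/\varepsilon\rceil$, $\varepsilon m\ge16K$, and $\eta\ge e^{-c\varepsilon m/2}$. Assume that:*

*(a) $A_{I^c,I^c}$ has corank at most $s$;*

*(b) $\mathbb P[x\in V]\le\eta$ for every subspace $V$ of dimension at most $k-m+2s$ that contains the columns of $A$ indexed by $I^c$, and likewise for $y$ and the rows.*

*Then $\mathbb P[A\text{ is non-singular and }\operatorname{haz}(A)>5\eta]\le e^{-2m}$.*

*Proof.* We may assume that $A$ is non-singular with positive probability. Let $r\le s$ be the corank in (a). Eliminating with a largest non-singular submatrix of $A_{I^c,I^c}$ leaves a matrix $\left(\begin{smallmatrix}*&Y\\X&0\end{smallmatrix}\right)$. Here $X$ is $r\times m$, $Y$ is $m\times r$, and both are deterministic of rank $r$.

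Let $I_1,I_2\subset I$ index $r$ independent rows of $Y$ and $r$ independent columns of $X$. Then $A_{I^c\cup I_1,\,I^c\cup I_2}$ is always non-singular. Condition on the rows $I_1$ and the columns $I_2$, and take the Schur complement of this submatrix in the bordered matrix. We obtain a matrix $M_{m-r}(1-\varepsilon)$ with a new random border.

The new column is the image of $x$ under a fixed linear surjection whose kernel is spanned by the columns $I^c\cup I_2$. The preimage of a subspace of dimension at most $s$ is therefore covered by (b). The same holds for the new row. Apply Proposition 2.3, noting that $m-r\ge m/2$. ∎

### 2.3. Bounding $n$ small

For $M_{k+1}(1-\varepsilon)$ with $\varepsilon k\ge8K$, Proposition 2.3 and (2.1) give
$$\mathbb P[\mathcal S_{k+1}]\ge(1-5e^{-c\varepsilon k})\,\mathbb P[\mathcal S_k]-e^{-4k}.\tag{2.3}$$
To use this in the first steps, we add randomness. Fix an absolute constant $d_1\ge16K$ with $5e^{-cd_1/2}\le1/4$, and put $\varepsilon_k=\min\{1/2,d_1/k\}$.

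**Lemma 2.5.** *Suppose that $M$ has independent entries with $|M_{ij}|_\infty\le1-\varepsilon_{\max(i,j)}$ for $i,j\le h$. Then $\mathbb P[\mathcal S_{k+1}]\ge\frac12\mathbb P[\mathcal S_k]$ for $0\le k<h$.*

*Proof.* On $\mathcal S_k$, the minor $\Delta_{k+1}$ is a non-constant affine function of $M_{k+1,k+1}$. This settles the case $k+1\le2d_1$. For larger $k$, use (2.3) with $\varepsilon=\varepsilon_{k+1}$, together with the inductive bound $\mathbb P[\mathcal S_k]\ge2^{-k}\ge4e^{-4k}$. ∎

The added randomness can be removed at a controlled cost. Write $\oplus$ for entrywise addition modulo $2$.

**Lemma 2.6.** *Let $G=G(N,\varepsilon)$, and let $G'$ be independent of $G$, with independent $\mathrm{Ber}(\varepsilon'_{ij})$ entries, where $\varepsilon'_{ij}\in\{0\}\cup[\varepsilon,\frac12]$. For every set $\mathcal E$ of patterns,*
$$\mathbb P[G\in\mathcal E]\ge\mathbb P[G\oplus G'\in\mathcal E]^3\exp\Big(-6\varepsilon^{-1/2}\sum_{i,j}(\varepsilon'_{ij})^{3/2}\Big).$$
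*The same holds after conditioning on an event determined by the entries of $G$ with $\varepsilon'_{ij}=0$.*

*Proof.* An entry of $G\oplus G'$ with $\varepsilon'_{ij}>0$ is $\mathrm{Ber}(q)$ with $\varepsilon\le q\le2\varepsilon'_{ij}$. Its likelihood ratio with respect to $\mathrm{Ber}(\varepsilon)$ has $\frac32$-moment at most $1+q^{3/2}\varepsilon^{-1/2}$. Multiply over the entries and apply Hölder's inequality with exponents $3$ and $\frac32$. The conditioning does not affect the entries involved. ∎

We will use this together with the estimate
$$\sum_{i,j\le h}\varepsilon_{\max(i,j)}^{3/2}\le4d_1^{3/2}\sqrt h.\tag{2.4}$$

### 2.4. Bounding $n$ large

**Lemma 2.7.** *There are absolute constants $C_0,T_0$ such that every $M_n(1-\varepsilon)$ satisfies $\mathbb P[\mathcal S_n]\ge e^{-C_0/\varepsilon}$. If $T\ge T_0$ and $n\ge\lfloor T/\varepsilon\rfloor$, then also*
$$\mathbb P[\mathcal S_n]\ge\mathbb P[\mathcal S_{\lfloor T/\varepsilon\rfloor}]\exp(-C_0e^{-cT}/\varepsilon).$$

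*Proof.* Consider $A+W\circ G$. Take $\varepsilon'_{ij}=\varepsilon_{\max(i,j)}$ when $\max(i,j)\le d_1/\varepsilon$, and $\varepsilon'_{ij}=0$ otherwise. Lemma 2.5 applies to $A+W\circ(G\oplus G')$. So Lemma 2.6 and (2.4) give, for the original matrix,
$$\mathbb P[\mathcal S_k]\ge8^{-k}e^{-24d_1^2/\varepsilon}\qquad\text{for all }k\le n.$$
If $T_0$ is large and $\varepsilon k\ge T_0-1$, this yields $e^{-4k}\le e^{-k}\mathbb P[\mathcal S_k]$. Then (2.3) becomes $\mathbb P[\mathcal S_{k+1}]\ge(1-6e^{-c\varepsilon k})\mathbb P[\mathcal S_k]$. Multiplying over $k$ proves the second claim. The first follows by taking $T=T_0$ and enlarging $C_0$. ∎

## 3. Ranks and Matchings

### 3.1. From matchings to ranks

At bounded average degree, a linear gap between rank and matching number is superexponentially unlikely, whatever the weights and the shift. The comparison therefore survives conditioning on an exponentially rare event.

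**Lemma 3.1.** *Let $M=A+W\circ G$, where $G=G(N,\varepsilon)$, the matrices $A,W$ are fixed, and $W$ has no zero entry. For $r\ge1$,*
$$\mathbb P\big[\operatorname{rank}M_{R,C}\le\nu(G_{R,C})-r\text{ for some }R,C\big]\le9^N(2\varepsilon)^r.$$

*Proof.* Suppose $R,C$ are as stated. Restrict to the vertices of a maximum matching of $G_{R,C}$, ordered so that the matching is the diagonal. Choose a maximal non-singular principal submatrix, possibly empty, with rows $R'$ and columns $C'$. Let $F$ be the set of remaining matching edges, with rows $R''$ and columns $C''$. Then $|F|\ge r$.

By maximality, every principal minor of the Schur complement $S$ on $R''\times C''$ vanishes. The digraph of non-zero entries of $S$ is therefore acyclic, since a shortest cycle would give a non-zero principal minor. So $S$ is strictly triangular after a simultaneous reordering.

Delete $F$ from $G$ to obtain $G^-$. This leaves the submatrix on $R'\times C'$ unchanged, and it turns $S$ into a triangular matrix with non-zero diagonal. Thus $F$ is the unique perfect matching in the support of the new Schur complement.

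It follows that $G$ can be recovered from $G^-$ and $(R',R'',C',C'')$. There are at most $9^N$ choices for these four sets. The pattern $G$ is $(\varepsilon/(1-\varepsilon))^{|F|}\le(2\varepsilon)^r$ times as likely as $G^-$. Summing over $G^-$ and the four sets gives the bound. ∎

### 3.2. The rate for nearly perfect matchings

For a finite graph $H$ with marked vertices, let $U(H)$ be the law of the marked component of a uniformly random root. These laws carry the local weak topology, which is metrizable. We need two known results. The first builds on Bordenave and Caputo [4] and on Delgosha and Anantharam [8].

**Theorem 3.2** ([2, Theorem 1.2]). *Fix $d>0$, and let $H_N$ be the Erdős–Rényi graph on $N$ vertices with edge probability $d/N$. Give its vertices iid marks from a fixed distribution on a finite set. Then $U(H_N)$ satisfies a large deviation principle with speed $N$, whose rate function has compact level sets.*

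**Theorem 3.3** ([5, Theorem 1]). *If a sequence of finite graphs $H_i$ converges in the local weak sense, then $\nu(H_i)/|V(H_i)|$ converges to a number that depends only on the limit.*

**Lemma 3.4.** *Fix $T>0$ and let $n=\lfloor T/\varepsilon\rfloor$. As $\delta\downarrow0$, both*
$$\liminf_{\varepsilon\to0}-\varepsilon\log\mathbb P[\operatorname{def}(G(n,\varepsilon))\le\delta n]$$
*and the corresponding $\limsup$ increase to the same number $\lambda_*(T)\le C_0$.*

*Proof.* A strongly non-singular $G$ has $\operatorname{def}(G)=0$, so Lemma 2.7 bounds both quantities by $C_0$. Since $\operatorname{def}$ decreases when edges are added and increases with $n$, it suffices to consider $\varepsilon=T/n$. Put
$$b=\lim_{\delta\downarrow0}\liminf_n-\tfrac1n\log\mathbb P[\operatorname{def}(G(n,T/n))\le\delta n].$$

Fix an integer $J$. Let $H$ be the Erdős–Rényi graph on $2n$ vertices with edge probability $T/n$ and uniform marks in $\{\text{row},\text{column}\}\times[J]$. Let $\mathcal I$ be the rate function of Theorem 3.2, normalized to speed $n$.

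For a finite graph with these marks, let $r_j$ and $c_j$ count the rows and the columns with label at most $j$. Let $\nu_j$ be the matching number of the bipartite graph between them. Let $\Phi$ be the largest deviation of $r_j/|V|$, $c_j/|V|$, or $\nu_j/|V|$ from $j/(2J)$, over $j\le J$. Deleting edges according to the marks of their ends is a local operation. By Theorem 3.3, $\Phi$ therefore converges along every locally convergent sequence, and its limit depends only on the local limit.

With probability $e^{-o(n)}$, we have $r_j=c_j=\lfloor jn/J\rfloor$ for all $j$ in $H$. Its bipartite part is then a copy of $G(n,T/n)$. So, for each $\delta>0$, we have $\mathbb P[\Phi(H)\le\delta]\ge e^{-(b+o(1))n}$ along a subsequence.

Let $F_\delta$ be the closure of the set of laws $U(\cdot)$ of finite graphs with $\Phi\le\delta$. The large deviation upper bound gives $\inf_{F_\delta}\mathcal I\le b$. By compactness, some $\mu\in\bigcap_\delta F_\delta$ has $\mathcal I(\mu)\le b$. One sequence converging to $\mu$ has $\Phi\to0$, and hence every such sequence does. Thus $\Phi\le1/J$ for all finite graphs in a neighborhood of $\mu$. The large deviation lower bound now gives, along all $n$,
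$$\mathbb P[\Phi(H)\le1/J]\ge e^{-(b+o(1))n}.$$

Condition on the marks, and order the rows and columns by label. Realize the bipartite part of $H$ and $G=G(n,T/n)$ as leading submatrices of one infinite Bernoulli array. If $\Phi(H)\le1/J$, then $r_j,c_j,\nu_j$ are within $2n/J$ of $jn/J$. For $k\le n$ and $j=\lfloor kJ/n\rfloor$, with $\nu_0=0$, we get
$$\nu(G_{[k],[k]})\ge\nu_j-4n/J\ge k-7n/J.$$
Therefore $\mathbb P[\operatorname{def}(G)\le7n/J]\ge e^{-(b+o(1))n}$. Since $J$ was arbitrary, the lemma holds with $\lambda_*(T)=Tb$. ∎

## 4. LU Factorization of Random Matrices with Concentrated Entries

It remains to treat moderate dimensions, of order $1/\varepsilon$.

**Proposition 4.1.** *Fix $T>0$. As $\varepsilon\to0$, uniformly over fixed matrices $A,W$ with $W$ having no zero entry, the matrix $A+W\circ G(\lfloor T/\varepsilon\rfloor,\varepsilon)$ is strongly non-singular with probability at least $\exp(-(\lambda_*(T)+o(1))/\varepsilon)$.*

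We place a small corner in front of a graph with nearly perfect leading matchings. Alternating paths connect each new row and column to the corner, and a still smaller random block inside the corner prevents cancellation.

Choose, in this order, a small $\theta\le\frac12\min\{1,T\}$, a large integer $J$, and a large $d$. Then let $\varepsilon\to0$. Set
$$n=T/\varepsilon,\quad h=\theta/\varepsilon,\quad m=d^{-4}/\varepsilon,\quad\varepsilon'=d/m,\quad s=\lceil K/\varepsilon'\rceil,\quad r=\lfloor s/2\rfloor.$$
We round $n$ down to a multiple of $J$, $h$ down to a multiple of $16$, and $m$ down to an integer. Each of $n,h,m,s,r$ is asymptotic to a positive constant times $1/\varepsilon$. Since $s\le2Km/d$, we may assume that $d\ge d_1$ and
$$60Js\le m\le h/8.$$

Extend $A$ and $W$ arbitrarily to size $N=h+n\ge T/\varepsilon$, keeping the entries of $W$ non-zero. Let $G=G(N,\varepsilon)$. Each index names both a row and a column. Within the *corner* $[h]$, define
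$$O=[3h/4],\qquad P=(3h/4,7h/8],\qquad I=(h-m,h].$$
We call the vertices in $P$ *ports*. Divide the *bulk* $B=(h,N]$ into consecutive blocks $B_1,\dots,B_J$ of equal size. Write $B_{<j}$ and $B_{\le j}$ for the corresponding unions.

### 4.1. A flexible corner

We use a version of the robustly matchable graphs introduced by Montgomery [18] for the absorbing method. Let $\mathcal X$ be the event that every set $U$ of at most $h/2$ rows of the corner has at least $|U|$ neighbors in $O$, and that the same holds for columns.

**Lemma 4.2.** *We have $\mathbb P[\mathcal X]\ge e^{-O(h\log(1/\theta))}$, with an absolute implied constant. On $\mathcal X$, the graph $G_{R,C}$ has a perfect matching whenever $O\subset R,C\subset[h]$ and $|R|=|C|$.*

*Proof.* With probability $e^{-O(h\log(1/\theta))}$, every row of the corner has exactly $12$ neighbors in $O$. Given this, the row condition fails with probability at most
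$$\sum_{1\le u\le h/2}\binom hu^2\Big(\frac{4u}{3h}\Big)^{12u}\le\sum_{u\ge1}\Big(\frac{16e^2}9\Big(\frac23\Big)^{10}\Big)^u<\frac13.$$
The row and column conditions are increasing events, so Harris's inequality gives the first claim.

If $G_{R,C}$ has no perfect matching, König's theorem gives sets $U\subset R$ and $U'\subset C$ with no edge between them and $|U|+|U'|=|R|+1$. The smaller set, say $U$, has size at most $h/2$. It has at least $|U|$ neighbors in $C\setminus U'$, a contradiction. ∎

### 4.2. Connecting the bulk to the corner

**Lemma 4.3.** *Fix $L,\Lambda,\zeta>0$. If $J$ is large in terms of $T,L,\Lambda,\zeta$, and $\varepsilon$ is small, then the following holds with probability at least $1-e^{-\Lambda n}$. At most $\zeta n$ rows of $G_{B,B}$ lie within distance $L$ of a column of their own block.*

*Proof.* We discard a bounded number of events of probability at most $e^{-(\Lambda+1)n}$. Given $\beta>0$, we may choose $\beta'\in(0,\beta]$ so that every set of at most $\beta'n$ vertices meets at most $\beta n$ edges. Indeed, the failure probability is at most $4^n(e\beta'T/\beta)^{\beta n}$. In particular, at most $\beta'n$ vertices have degree above $3\beta/\beta'$.

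By induction on $L$, for each $\beta$ there is a constant $D$ such that at most $3\beta n$ vertices have more than $D$ vertices within distance $L$. For the inductive step, apply the hypothesis with $\beta'/3$. A vertex with a large ball of radius $L+1$ either has large degree or is adjacent to one of the at most $\beta'n$ exceptional vertices. These cases account for at most $\beta n$ and $2\beta n$ vertices.

Take $\beta=\zeta/6$, and permute the rows uniformly at random, which preserves the law of the graph. Each non-exceptional row is within distance $L$ of columns from at most $D$ blocks. The probability that $u=\lceil\zeta n/2\rceil$ of these rows land in such blocks is at most
$$2^n\frac{(Dn/J)^u}{n(n-1)\cdots(n-u+1)}\le2^n(eD/J)^u.$$
This is at most $e^{-(\Lambda+1)n}$ for large $J$. ∎

Let $\mathcal Y$ be the event that, for every $j$ and all sets $R'$ of rows and $C'$ of columns of $B_j$, the graph $G$ has a matching with these properties:

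- It lies in the rows $P\cup B_{<j}\cup R'$ and the columns $P\cup B_{<j}\cup C'$, and it has no edge in $P\times P$.
- It covers $R'$ and $C'$.
- It misses equally many rows and columns of $B_{<j}$, and at most $r$ of each.

This event depends only on the entries in $B\times B$, $B\times P$, and $P\times B$, so it is independent of $\mathcal X$. It is invariant under permuting the rows of a block, and under permuting the columns of a block.

**Lemma 4.4.** *We have $\mathbb P[\mathcal Y]\ge e^{-O(h\log(1/\theta))}\exp(-(\lambda_*(T)+o(1))/\varepsilon)$, with an absolute implied constant.*

*Proof.* Let $\zeta=\theta/(512T)$, and choose an integer $L$ with $(1-\zeta)^L\le\zeta$. Apply Lemma 4.3 with distance $4L$ and $\Lambda=2C_0/T+1$. By Lemmas 2.7 and 3.4, with probability at least $\exp(-(\lambda_*(T)+o(1))/\varepsilon)$ the bulk satisfies both the conclusion of Lemma 4.3 and $\operatorname{def}(G_{B,B})\le r$. Fix such a bulk.

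Let $\mathcal M_j$ be a maximum matching of $G_{B_{\le j},B_{\le j}}$, with $\mathcal M_0=\emptyset$. A vertex $v$ of $B_j$ is not covered by $\mathcal M_{j-1}$. Its component in $\mathcal M_{j-1}\triangle\mathcal M_j$ is therefore a path $v=v_0,v_1,\dots$, which is trivial or starts with an edge of $\mathcal M_j$. The last vertex either lies in $B_j$ on the side opposite to $v$, or is one of the at most $4r$ vertices that the two matchings miss in their respective graphs.

Call $v$ *short* if its path has length at most $4L$. Over all blocks, there are at most $2\zeta n+4Jr$ short vertices.

Select each bulk vertex independently with probability $\zeta$. Let $H$ consist of the selected vertices, the short vertices, and those other $v$ for which none of $v_0,v_2,\dots,v_{2L}$ is selected. Then $\mathbb E|H|\le6\zeta n+4Jr\le h/16$, so we can fix an outcome with $|H|\le h/16$.

Every $v$ now has an initial segment $(v_0,\dots,v_{2i})$ ending in $H$, with $i\le L$, and with $i=0$ if $v$ is short. The segments belonging to the vertices of one block are disjoint. Indeed, two of them can lie on the same path only by starting at opposite ends, and then either both are trivial or the path has length more than $4L$.

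Expose the edges between $H$ and the ports, one vertex of $H$ at a time. At least $h/16$ ports on the appropriate side remain unused at each step. So $H$ can be matched to distinct ports with probability at least
$$\big(1-(1-\varepsilon)^{h/16}\big)^{|H|}\ge e^{-O(h\log(1/\theta))}.$$

In that case $\mathcal Y$ holds. Given $R'$ and $C'$, start with $\mathcal M_{j-1}$, switch it along the segment of each vertex of $R'$ and $C'$, and match the last vertex of each segment to its port. The only missed bulk vertices are those missed by $\mathcal M_{j-1}$ in $B_{<j}$. ∎

On $\mathcal X\cap\mathcal Y$, we have
$$\nu(G_{R,C})\ge|R|-r\quad\text{if }|R|=|C|\text{ and }([h]\setminus I)\cup B_{<j}\subset R,C\subset[h]\cup B_{\le j}.\tag{4.1}$$
To see this, take the matching that $\mathcal Y$ gives for $R\cap B_j$ and $C\cap B_j$. It leaves equally many rows of $R$ and columns of $C$ uncovered, and equally many of these lie in the bulk. So equally many lie in the corner, and they include $O$. Lemma 4.2 matches them.

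### 4.3. Bounding $n$ moderate

Let $E$ consist of the last $60s$ indices of each block, so that $|E|\le m$. Let $G'$ be independent of $G$, with independent Bernoulli entries whose parameters are
$$\varepsilon'_{ij}=\begin{cases}\varepsilon'&\text{on }(I\times I)\cup(I\times E)\cup(E\times I),\\ \varepsilon_{\max(i,j)}&\text{elsewhere in }[h]\times[h],\\0&\text{otherwise.}\end{cases}$$
Put $M=A+W\circ(G\oplus G')$. Let $\mathbb Q$ denote probability conditioned on $G\in\mathcal X\cap\mathcal Y$, and let $q_k=\mathbb Q[\mathcal S_k]$ for the matrix $M$.

**Lemma 4.5.** *We have $q_N\ge e^{-h}$.*

*Proof.* Given $G$, the corner of $M$ satisfies the hypothesis of Lemma 2.5. Hence
$$q_{h-m}\ge2^{-(h-m)},\qquad q_h\ge2^{-m}q_{h-m}.\tag{4.2}$$

Fix $h\le k<N$, and let $k+t$ be the last index of the block containing $k+1$. Set $\eta_k=e^{-cd/2}+3s/t$ if $t>60s$, and $\eta_k=e^{-cd/2}$ otherwise. We will show that
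$$q_k-q_{k+1}\le5\eta_kq_k+2e^{-2m}q_{h-m}.\tag{4.3}$$

Write $M=A'+W'\circ G$, where $A'=A+W\circ G'$ and $W'_{ij}=(1-2G'_{ij})W_{ij}$. Define a matrix of size $k+t$ by
$$\widetilde M_{ij}=A'_{i^*j^*}+W'_{i^*j^*}G_{ij},\qquad i^*=\min\{i,k+1\}.$$
Its leading $k\times k$ submatrix is that of $M$. Its later rows and columns show what would appear in position $k+1$ if the corresponding row or column of $G$ were moved there.

Apply Lemma 3.1 to $\widetilde M$, given $G'$. The failure probability $9^N(2\varepsilon)^r$ is smaller than $e^{-C/\varepsilon}$ for every fixed $C$, once $\varepsilon$ is small. In contrast, $\mathbb P[\mathcal X\cap\mathcal Y]$ and $e^{-2m}q_{h-m}$ are both at least $e^{-O(1/\varepsilon)}$. So, outside an event of $\mathbb Q$-probability at most $e^{-2m}q_{h-m}$, every submatrix in (4.1) that lies in $\widetilde M$ has rank greater than $|R|-2r\ge|R|-s$. This has two consequences.

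- **(R1)** The matrix $M_{[k]\setminus I,\,[k]\setminus I}$ has corank at most $s$.
- **(R2)** For every set $Z\subset(k,k+t]$ of size $3s$, the matrices $\widetilde M_{[k],\,([k]\setminus I)\cup Z}$ and $\widetilde M_{([k]\setminus I)\cup Z,\,[k]}$ have rank greater than $k-m+2s$.

For (R2), apply (4.1) to $([k]\setminus I)\cup Z$ on one side, and to $[k]\setminus I$ together with $3s$ elements of $I$ on the other. The properties (R1), (R2), and $\mathcal S_{h-m}$ do not involve $G'_{I,I}$.

*The case $t>60s$.* For $a,b\in[t]$, exchange rows $k+1$ and $k+a$ of $G$, and exchange columns $k+1$ and $k+b$ of $G$. This preserves $\mathbb Q$ and $M_{[k],[k]}$. It turns $\Delta_{k+1}(M)$ into the minor of $\widetilde M$ with rows $[k]\cup\{k+a\}$ and columns $[k]\cup\{k+b\}$. Averaging over $a$ and $b$ gives
$$q_k-q_{k+1}=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal S_k}\operatorname{haz}(M_{[k],[k]})\big].\tag{4.4}$$
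Here the border is read from $\widetilde M$, with $\omega=b$ and $\omega'=a$ uniform on $[t]$.

Condition on everything except $G'_{I,I}$, and suppose that (R1), (R2), and $\mathcal S_{h-m}$ hold. By (R2), a subspace as in Corollary 2.4(b) contains fewer than $3s$ of the $t$ possible border columns, and likewise for rows. Apply that corollary with $\varepsilon'$ in place of $\varepsilon$, noting that $\varepsilon'm=d$. The conditional probability that $\mathcal S_k$ holds and $\operatorname{haz}>5\eta_k$ is at most $e^{-2m}$. Since $\mathcal S_k\subset\mathcal S_{h-m}$, this proves (4.3).

*The case $t\le60s$.* Now $k+1\in E$. We use the actual border of $M$, with $\omega=G'_{I,k+1}$ and $\omega'=G'_{k+1,I}$, so (4.4) again holds. Condition on everything except $\omega$, $\omega'$, and $G'_{I,I}$. This determines (R1) and $\mathcal S_{h-m}$, and we suppose that both hold.

By (R1), the columns of $M_{[k],[k]}$ outside $I$ and the coordinate subspace $\mathbb R^I$ together span at least $k-s$ dimensions. So, for $V$ as in Corollary 2.4(b), the intersection $V\cap\mathbb R^I$ has codimension at least $m-3s\ge m/2$ in $\mathbb R^I$. By (2.1),
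$$\mathbb P[x\in V]\le(1-\varepsilon')^{m/2}\le\eta_k.$$
The same holds for $y$, and Corollary 2.4 gives (4.3) as before.

*Summing the losses.* For large $d$, we have $5\eta_k\le1/3$ and
$$\sum_{k=h}^{N-1}\eta_k\le3Js\log\frac ns+ne^{-cd/2}=m\cdot O\Big(\frac{J\log(Td^5)}d+Td^4e^{-cd/2}\Big)\le\frac m{100}.$$
We show by induction that $q_k\ge e^{-m}q_{h-m}$ for $h\le k\le N$. For $k=h$ this follows from (4.2). While the bound holds, (4.3) gives $q_{k+1}\ge(1-5\eta_k-2e^{-m})q_k$. Multiplying these inequalities,
$$q_{k+1}\ge q_h\exp\big(-m/10-4ne^{-m}\big)\ge2^{-m}e^{-m/5}q_{h-m}\ge e^{-m}q_{h-m}.$$
Together with (4.2), this yields $q_N\ge e^{-h}$. ∎

*Proof of Proposition 4.1.* By Lemma 4.5 and the independence of $\mathcal X$ and $\mathcal Y$,
$$\mathbb P[M\text{ is strongly non-singular}\mid G\in\mathcal Y]\ge\mathbb P[\mathcal X]\,e^{-h}.$$
The entries that determine $\mathcal Y$ have $\varepsilon'_{ij}=0$, so Lemma 2.6 applies conditionally on $\mathcal Y$. By (2.4),
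$$\varepsilon^{-1/2}\sum_{i,j}(\varepsilon'_{ij})^{3/2}\le\varepsilon^{-1/2}\big(4d_1^{3/2}\sqrt h+3d^{3/2}\sqrt m\big)=O(\theta^{1/2}+d^{-1/2})/\varepsilon.$$
Combining this with Lemmas 4.2 and 4.4 gives
$$-\varepsilon\log\mathbb P[A+W\circ G\text{ is strongly non-singular}]\le\lambda_*(T)+O\big(\theta\log\tfrac1\theta+\theta^{1/2}+d^{-1/2}\big)+o(1).$$
The implied constant is absolute, and no estimate depends on $A$ or $W$. Since $\theta$ can be arbitrarily small and $d$ arbitrarily large, and $N\ge\lfloor T/\varepsilon\rfloor$, the proposition follows. ∎

### 4.4. Proofs of Theorems 1.1 and 1.3

*Proof of Theorem 1.3.* Lemma 2.1 and Proposition 4.1 give the lower bound, with $\lambda_*(T)$ in place of $\lambda(T)$.

Now let $|\xi|_\infty=1-\varepsilon$, let $a$ be a largest atom, and let $G$ be the pattern of non-zero entries of $M_n(\xi)-a\mathbf 1\mathbf 1^T$. Then $G$ is distributed as $G(n,\varepsilon)$. A rank-one change lowers the rank by at most one, so strong non-singularity of $M_n(\xi)$ implies $\operatorname{def}(G)\le1$. Lemma 3.4 gives the matching upper bound. Since
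$$\mathbb P[G\text{ is strongly non-singular}]\le\mathbb P[\operatorname{def}(G)=0]\le\mathbb P[\operatorname{def}(G)\le1],$$
the limit $\lambda(T)$ exists and equals $\lambda_*(T)$.

This function is non-decreasing and at most $C_0$, so we may define $\lambda=\lim_{T\to\infty}\lambda(T)$. Lemma 2.7, applied to Bernoulli entries, gives $\lambda\le\lambda(T)+C_0e^{-cT}$ for $T\ge T_0$. ∎

*Proof of Theorem 1.1.* Put $\varepsilon=1-p$ and fix $T\ge T_0$. Enlarging the matrix if necessary, Theorem 1.3 and Lemma 2.7 give, for every $n$,
$$\mathbb P[M_n(p)\text{ is strongly non-singular}]\ge\exp\big(-(\lambda(T)+C_0e^{-cT}+o(1))/\varepsilon\big).$$
The limit in (ii) is at most its value at $n=\lfloor T/\varepsilon\rfloor$, which is $\exp(-(\lambda(T)+o(1))/\varepsilon)$. Letting $T\to\infty$ proves (i) and (ii). The strict lower bound on $\lambda$ is Proposition 5.1 below. ∎

Corollary 1.2 is part (ii) with $|\mathrm{Ber}(p)|_\infty=\max\{p,1-p\}$.

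## 5. A Lower Bound for the Constant

**Proposition 5.1.** *We have $\lambda>\pi^2/3$.*

*Proof.* Let $G=G(\lfloor T/\varepsilon\rfloor,\varepsilon)$ with $T\ge3$. Call the entries with $\max(i,j)=k$ the $k$th *hook*. Let $\mathcal H_k$ be the event that the last row and the last column of $G_{[k],[k]}$ are both non-zero. These events are independent, each is necessary for $\operatorname{def}(G)=0$, and
$$\mathbb P[\mathcal H_k]=\varepsilon+(1-\varepsilon)\big(1-(1-\varepsilon)^{k-1}\big)^2.$$
By Fatou's lemma,
$$\liminf_{\varepsilon\to0}-\varepsilon\sum_{k\le T/\varepsilon}\log\mathbb P[\mathcal H_k]\ge-2\int_0^T\log(1-e^{-t})\,dt,$$
and the right side tends to $\pi^2/3$ as $T\to\infty$.

Condition on all the $\mathcal H_k$. The hooks remain independent. Put $n_1=\lceil1/\varepsilon\rceil$, and fix a column $j\le n_1$. For $n_1<k\le2n_1$, the row part $G_{k,[k]}$ of the $k$th hook equals $e_j^T$ with probability $\Omega(\varepsilon)$. So, with probability $\Omega(1)$, two of these row parts equal $e_j^T$.

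Given all the row parts, the remaining parts of these hooks are independent. Each is conditioned at most on being non-zero, an event of probability at least $1/2$. Each of their entries therefore equals one with probability at most $2\varepsilon$. Hence the two rows acquire no further neighbor in $[2n_1]$ with probability at least $(1-4\varepsilon)^{n_1}=\Omega(1)$.

Every column $j$ for which this happens forces a different row of $G_{[2n_1],[2n_1]}$ to be unmatched. The conditional expectation of $2n_1-\nu(G_{[2n_1],[2n_1]})$ is thus $\Omega(n_1)$. Changing one hook changes this quantity by at most $2$. By the bounded differences inequality, it vanishes with conditional probability at most $e^{-c'/\varepsilon}$, for an absolute $c'>0$. Therefore $\lambda\ge\pi^2/3+c'$. ∎

## References

[1] M. Aizenman, F. Germinet, A. Klein, and S. Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* 143, 2009.

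[2] R. Baldasso, R. Oliveira, A. Pereira, and G. Reis. Large deviations for marked sparse random graphs with applications to interacting diffusions. arXiv:2204.08789.

[3] A. Basak and M. Rudelson. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. *Probab. Theory Related Fields* 180, 2021.

[4] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163, 2015.

[5] C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields* 157, 2013.

[6] J. Bourgain, V. Vu, and P. M. Wood. On the singularity probability of discrete random matrices. *J. Funct. Anal.* 258, 2010.

[7] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. *Random Structures Algorithms* 62, 2023.

[8] P. Delgosha and V. Anantharam. A notion of entropy for stochastic processes on marked rooted graphs. Preprint, 2019.

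[9] M. Glasgow, M. Kwan, A. Sah, and M. Sawhney. The exact rank of sparse random graphs. arXiv:2303.05435.

[10] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[11] X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463.

[12] Z. Hunter, M. Kwan, and L. Sauermann. Exponential anticoncentration of the permanent. Preprint, 2025.

[13] V. Jain, A. Sah, and M. Sawhney. Singularity of discrete random matrices. *Geom. Funct. Anal.* 31, 2021.

[14] J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.

[15] M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66, 1956.

[16] J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2, 1967.

[17] A. Litvak and K. Tikhomirov. Singularity of sparse Bernoulli matrices. *Duke Math. J.* 171, 2022.

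[18] R. Montgomery. Spanning trees in random graphs. *Adv. Math.* 356, 2019.

[19] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.

[20] S. Orellana Mateo, J. Urschel, and N. West. LU factorization of discrete random matrices. arXiv:2608.08998.

[21] A. R. Polavarapu. Exponential rank bounds for random matrices. arXiv:2606.25204.

[22] K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.* 191, 2020.
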